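# A SHARP RECOVERY THRESHOLD FOR ALTERNATING MINIMIZATION IN ROBUST PRINCIPAL COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many adversarial outliers the alternating minimization method of Shen, Xu and Liu can tolerate when its shrinkage parameter may be retuned at every iteration. Let the hidden matrix $Z^*$ have rank $r\ge2$, and let each row and column contain at most $s$ outliers. The critical value of $s\|Z^*\|_\infty/\sigma_r(Z^*)$ is exactly $1/2$, in the regime where the usual product of sparsity, incoherence and rank is small (depending on $r$ and on the distance to $1/2$). Below $1/2$, a nonincreasing, instance-dependent parameter sequence gives linear convergence to $Z^*$ when the rank is known. Arbitrarily little above $1/2$, we construct instances on which every parameter sequence and every fixed rank estimate fail. Consequently, for large square matrices of incoherence $\nu$ and condition number $\kappa$, the tolerable outlier fraction is of order $1/(\nu r\kappa)$. This is a factor $\kappa$ below that of convex relaxation. For a constant parameter, we prove a worst-case error floor proportional to the outlier fraction, and convergence to a saddle point on an open set of $2\times2$ data matrices.

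**Key words.** robust principal component analysis, alternating minimization, continuation, condition number, lower bound.

**MSC Classifications:** 15A18, 65F15, 65K05, 90C26

## 1. Introduction

Robust principal component analysis (RPCA) asks for a rank-$r$ matrix $Z^*$ given $D=Z^*+S^*$, where $S^*$ is sparse but has arbitrary magnitudes. Shen, Xu and Liu [10] approach it through the model

$$\min_{S,Z}\ f(S,Z):=\tfrac12\|D-Z-S\|_{\mathrm F}^2+\mu\|S\|_1\quad\text{s.t.}\quad \operatorname{rank}(Z)\le p. \tag{1.1}$$

Starting from $Z=0$, they minimize over $S$ and $Z$ in turn, so an iteration is one shrinkage and one truncated singular value decomposition (SVD). Their analysis keeps $\mu$ constant and concerns stationarity and local optimality. Their experiments decrease $\mu$ by a continuation rule and recover $Z^*$ to high accuracy. We ask what the best possible tuning of $\mu$ can guarantee.

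To compare with other methods, consider $n\times n$ matrices. Suppose that $Z^*$ has incoherence $\nu$ and condition number $\kappa$, and that at most a fraction $\alpha$ of each row and column is corrupted. Convex relaxation [4, 5] succeeds when $\alpha\lesssim1/(\nu r)$ [6]. So does the AltProj method of Netrapalli et al. [9], which raises the rank one step at a time. In contrast, the guarantees in [1, 2, 11, 13], for methods that work at rank $r$ from the outset, all deteriorate with $\kappa$. The best of them is $\alpha\lesssim1/(\nu r^{3/2}\kappa)$ [2, 11].

Those guarantees are sufficient conditions. The closest work on necessity that we know is the following. Netrapalli et al. [9, Section 2] motivate their stages by an informal observation: outliers that survive their first thresholding can overwhelm the small singular values. In matrix completion, Cai, Lu and You [3] prove a $\kappa$-dependent lower bound for a single spectral initialization. Neither result excludes that later iterations, or a long run of small thresholds, repair the damage.

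This paper has three contributions.

First, we show that for the method of [10] no such repair is possible, and we locate the threshold exactly. The relevant quantity is $\gamma=s\|Z^*\|_\infty/\sigma_r(Z^*)$, where $s=\alpha n$. For every $r\ge2$ there are instances with $\gamma$ arbitrarily close to $1/2$, and $\alpha\nu r$ arbitrarily small, on which all parameter sequences fail (Theorem 3.2). Conversely, if $p=r$, $\gamma\le(1-\varepsilon)/2$ and $\alpha\nu r\le c(\varepsilon,r)$, then some nonincreasing sequence succeeds (Theorem 4.3). The converse is the harder half, because near the threshold the first SVD need not find the correct subspace.

Second, we obtain the order $1/(\nu r\kappa)$ with absolute constants. Geometric continuation with $p=r$ succeeds whenever $\alpha\nu r\kappa\le1/65$ (Theorem 4.2), while our hard instances have $\alpha\nu r\kappa\le2$.

Third, we give two limits for constant $\mu$. On a well-conditioned rank-two instance, no constant $\mu$ achieves a limiting error of smaller order than $\alpha$ (Theorem 5.1). Moreover, the convergence to a local minimizer asserted in [10, Theorem 3.5] fails on an open set of $2\times2$ matrices (Theorem 5.2). We use no theorem of [10] in our proofs.

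Section 2 fixes the algorithm and the notation. Section 3 proves the lower bound, and Section 4 proves convergence below the threshold. Section 5 treats constant parameters, and Section 6 concludes.

## 2. The algorithm

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|A\|_\infty$ for the largest modulus of an entry, and $A_i$ for the $i$th row of $A$. If $U$ has orthonormal columns, then $P_U=UU^\top$ and $P_U^\perp=I-P_U$.

Let $\mathcal C_\mu$ clip each entry to $[-\mu,\mu]$, so that $\mathcal S_\mu(A)=A-\mathcal C_\mu(A)$ is soft shrinkage. Let $\mathcal T_p(M)$ be the set of rank-$p$ truncated SVDs of $M$. A *schedule* is any sequence of positive numbers $\mu_1,\mu_2,\dots$.

> **Algorithm 1: Alternating minimization [10] with a schedule**
>
> 1. Input $D$ and $p$, and set $Z^0=0$.
> 2. For $k=1,2,\dots$, compute $S^k=\mathcal S_{\mu_k}(D-Z^{k-1})$ and choose $Z^k\in\mathcal T_p(D-S^k)$.

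The matrix truncated at step $k$ is

$$M^k:=D-S^k=Z^{k-1}+\mathcal C_{\mu_k}(D-Z^{k-1}). \tag{2.1}$$

Every adaptive rule produces some schedule. A statement about all schedules therefore covers the continuation rule of [10], learned thresholds, and rules that know $Z^*$.

An *instance* is a pair $(Z^*,S^*)$ of $m\times n$ matrices, with $D=Z^*+S^*$. Here $Z^*$ has rank $r$ and compact SVD $U\Sigma^*V^\top$. The matrix $S^*$ is *$s$-sparse*, meaning that it has at most $s\ge1$ nonzero entries in each row and column. Put

$$a=\|Z^*\|_\infty,\qquad \sigma=\sigma_r(Z^*),\qquad \eta=\max_{i,j}\{\|U_i\|^2,\|V_j\|^2\},\qquad \beta=s\eta,\qquad \gamma=\frac{sa}{\sigma}.$$

For square matrices, $\alpha=s/n$ and $\nu=\eta n/r$, so $\beta=\alpha\nu r$. With $\kappa=\sigma_1(Z^*)/\sigma$, the bound $a\le\eta\,\sigma_1(Z^*)$ gives $\gamma\le\beta\kappa$.

We shall use two standard facts about an $s$-sparse matrix $E$. Its spectral norm is at most $s\|E\|_\infty$, and its rows and columns have norm at most $\sqrt s\|E\|_\infty$.

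**LEMMA 2.1.** *Let $\Delta=Z^{k-1}-Z^*$. Then $M^k=Z^*+\mathcal S_{\mu_k}(\Delta)+H$, where $H$ is $s$-sparse and $\|H\|_\infty\le2\mu_k$.*

*Proof.* By (2.1), $H=\mathcal C_{\mu_k}(\Delta)+\mathcal C_{\mu_k}(S^*-\Delta)$. Clipping is odd, so $H$ vanishes off the support of $S^*$. □

## 3. A lower bound for all schedules

The construction hides a weak component inside the sign pattern of a strong one. The iteration cannot see the weak component until it has almost fitted the strong one. By then it has also fitted a small block of outliers, which occupies the last available rank.

Split an index set into two parts $I$ and $Q$, with $q=|Q|$ even. Let the vector $w$ vanish on $I$, equal $+1$ on half of $Q$, and equal $-1$ on the other half. Denote by $[u,z,x]$ the matrix with entries $u$ on $I\times I$, entries $z$ on $I\times Q$ and $Q\times I$, and entries $x$ on $Q\times Q$.

**LEMMA 3.1.** *Let $Z=[u,z,x]$ and $D=[d_1,d_2,d_3]+b\,ww^\top$ with $b\ge0$. Then $Z+\mathcal C_\mu(D-Z)=[u',z',x']+y\,ww^\top$, where*

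$$u'=u+\mathcal C_\mu(d_1-u),\qquad z'=z+\mathcal C_\mu(d_2-z),\qquad x'\pm y=x+\mathcal C_\mu(d_3\pm b-x),$$

*and $0\le y\le b$. The two summands have orthogonal ranges. The second has norm $yq$. The first has rank at most two, and its two eigenvalues on the span of the indicator vectors of $I$ and $Q$ have product $|I|\,q\,(u'x'-z'^2)$.*

*Proof.* The formulas hold entry by entry. Clipping is nondecreasing and $1$-Lipschitz, so $0\le y\le b$. The vector $w$ is orthogonal to both indicator vectors, and $\|w\|^2=q$. In the basis of normalized indicators, $[u',z',x']$ has diagonal entries $|I|u'$ and $qx'$, and off-diagonal entry $\sqrt{|I|q}\,z'$. □

**THEOREM 3.2.** *Let $r\ge2$, $s\ge1$, $N\ge20s$ and $n\ge(r-1)N$ be integers with $N-s$ even, and put $\vartheta=s/N$. There is an $n\times n$ instance of rank $r$, with $s$-sparse $S^*$, satisfying*

$$\eta\le\frac3N,\qquad \kappa\le\frac{2}{3\vartheta},\qquad \beta\le3\vartheta,\qquad \beta\kappa\le2,\qquad \gamma\le\frac12+5\vartheta,$$

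*on which Algorithm 1 fails in the following sense. For every $p$, every schedule and every $k$,*

$$\|Z^k-Z^*\|\ge\sigma/2 .$$

*If $p\ge r$, then also $\|Z^k-Z^*\|_\infty\ge0.9\,a$.*

*Proof.* Take $|I|=s$, $q=N-s$ and $b=2\vartheta(1-4\vartheta)<0.1$. Let $J$ be the $N\times N$ all-ones matrix, and define

$$Z^*=\big([1,1,1]+b\,ww^\top\big)\oplus J\oplus\dots\oplus J\oplus0,\qquad D=\big([-1,1,1]+b\,ww^\top\big)\oplus J\oplus\dots\oplus J\oplus0,$$

with $r-2$ copies of $J$ in each. The corruption only changes the signs of $s^2$ entries.

The nonzero singular values of $Z^*$ are $N$, with multiplicity $r-1$, and

$$\sigma=bq=2s(1-4\vartheta)(1-\vartheta)\in[\,2s(1-5\vartheta),\,2s\,).$$

Moreover, $\eta=1/N+1/q$ and $a=1+b\le1+2\vartheta$. Since $\vartheta\le1/20$, the stated bounds follow. In particular,

$$2\gamma\le\frac{1+2\vartheta}{1-5\vartheta}\le1+10\vartheta .$$

First let $p=r$. Put $h_k=\mu_1+\dots+\mu_k$ and $z_k=\min(h_k,1)$. We claim that

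$$Z^k=[-z_k,z_k,x_k]\oplus z_kJ\oplus\dots\oplus z_kJ\oplus0, \tag{3.1}$$

where $x_k=h_k$ if $h_k\le1-b$, and $x_k\in[1-b,1]$ otherwise.

The claim holds for $k=0$. Assume it for $k-1$, and abbreviate $x=x_{k-1}$ and $\mu=\mu_k$. By Lemma 3.1, $M^k$ is the right-hand side of (3.1) plus $y\,ww^\top$ in the first block, where

$$x_k\pm y=x+\mathcal C_\mu(1\pm b-x).$$

If $h_k\le1-b$, both clippings equal $\mu$. Then $x_k=h_k$ and $y=0$, so $M^k$ has rank at most $r$ and $Z^k=M^k$.

If $h_k>1-b$, then $x+\mu>1-b$. Hence $x_k-y\ge1-b$, and so $x_k\ge1-b$. Since clipping is odd and $1$-Lipschitz,

$$2(x_k-x)=\mathcal C_\mu\big(b+(1-x)\big)-\mathcal C_\mu\big(b-(1-x)\big)\le2(1-x),$$

which gives $x_k\le1$.

In this second case, the two nonzero eigenvalues of $[-z_k,z_k,x_k]$ have a product of modulus $sq\,z_k(x_k+z_k)\ge2sq(1-b)^2$. Each has modulus at most $N$. Therefore each has modulus at least

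$$2\vartheta q(1-b)^2>2\vartheta q(1-4\vartheta)=bq\ge yq .$$

The blocks $z_kJ$ have norm at least $(1-b)N>bq$. Thus $M^k$ has $r$ singular values strictly larger than $yq$, and its unique truncation discards $y\,ww^\top$. This proves (3.1).

Next let $p>r$. For every $h$, the matrix $\mathcal C_h(D)$ has rank at most $r+1$, by Lemma 3.1. Induction on (2.1) then gives $Z^k=\mathcal C_{h_k}(D)$.

So for all $p\ge r$, the entries of $Z^k$ on $I\times I$ equal $-z_k\le0$, while those of $Z^*$ equal $1$. Consequently $\|Z^k-Z^*\|_\infty\ge1\ge0.9a$ and $\|Z^k-Z^*\|\ge s>\sigma/2$. Finally, if $p<r$, every matrix of rank at most $p$ is at spectral distance at least $\sigma$ from $Z^*$. □

**REMARK 3.3.** Prescribe $r\ge2$ and upper bounds $\nu\ge3$ and $\kappa\ge14$ for the incoherence and the condition number. For large $n$, choose $N=3n/(\nu r)$ and $s=2N/(3\kappa)$, up to rounding. This gives a hard instance with $\alpha=(2+o(1))/(\nu r\kappa)$. The choice $s=1$ in Theorem 3.2 shows that a single sign error can suffice when $\kappa$ is of order $n/(\nu r)$.

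**REMARK 3.4.** These instances are easy for other methods. If $\vartheta\le1/1536$, then $\alpha\nu r\le1/512$, which is the condition under which AltProj recovers $Z^*$ [9, Theorem 1]. Nor is the $\ell_1$ loss at fault. For $p=r$, every iterate has $\|D-Z^k\|_1\ge bq^2\ge\frac32sq$, whereas $\|D-Z^*\|_1=2s^2$.

**REMARK 3.5.** The same instances defeat the $\ell_0$ variant of Lyu et al. [8] with $p=r$, for all values of its penalty and amplitude parameters. That method starts from the rank-$r$ truncation $\bar Z$ of $D$, which is (3.1) with $x_k=z_k=1$. The residual is $b\,ww^\top$. Its sparse update is an odd entrywise map whose value lies between zero and its argument. The next matrix to be truncated is therefore $\bar Z+y\,ww^\top$ with $0\le y\le b$, and the iterate never moves.

## 4. Convergence below the threshold

Throughout this section $p=r$. We first split the error of a truncated SVD into a part with small entries and a low-rank part orthogonal to $U$ and $V$. The lemma needs no gap between $\sigma_r(M)$ and $\sigma_{r+1}(M)$.

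**LEMMA 4.1.** *Let $M=Z^*+E$ with $\|E\|\le\tau<\sigma$, and let $Z=X\Sigma Y^\top\in\mathcal T_r(M)$. Suppose that all rows of $EY$ and $E^\top X$ have norm at most $\ell$. Put*

$$A=P_U^\perp EY,\qquad B=P_V^\perp E^\top X,\qquad W=P_U^\perp ZP_V^\perp,\qquad F=Z-Z^*-W .$$

*Then the following hold.*

*(i) $\Sigma\succeq(\sigma-\tau)I$, $\ P_U^\perp X=A\Sigma^{-1}$, $\ P_V^\perp Y=B\Sigma^{-1}$, and $W=A\Sigma^{-1}B^\top$.*

*(ii) $\|A\|,\|B\|,\|W\|\le\tau$, and the rows of $A$ and $B$ have norm at most $\ell+\tau\sqrt\eta$. Row $i$ of $W$ has norm at most $\|A_i\|$, and column $j$ has norm at most $\|B_j\|$.*

*(iii) $\|F\|_\infty\le2\ell\sqrt\eta+6\tau\eta$.*

*Proof.* Weyl's inequality gives $\Sigma\succeq(\sigma-\tau)I$ and $\|M-Z\|\le\tau$. Since $P_U^\perp M=P_U^\perp E$ and $MY=X\Sigma$, we have $P_U^\perp X\Sigma=A$. Likewise $P_V^\perp Y\Sigma=B$, and (i) follows.

These identities also give $W=AY^\top P_V^\perp=P_U^\perp XB^\top$. Together with $A=EY-P_UEY$, the analogous formula for $B$, and the fact that rows of $P_U$ and $P_V$ have norm at most $\sqrt\eta$, this proves (ii).

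For (iii), put $\Delta=Z-Z^*$, so that $\|\Delta\|\le2\tau$. From $Z=MP_Y$ we obtain

$$\Delta=EP_Y-Z^*P_Y^\perp,\qquad Z^*P_Y^\perp=(M-Z)-EP_Y^\perp .$$

The matrix $Z^*P_Y^\perp$ has norm at most $2\tau$ and is unchanged by left multiplication with $P_U$. Hence the rows of $\Delta$ have norm at most $\ell+2\tau\sqrt\eta$. By symmetry, so do its columns. Finally, $F=P_U\Delta+\Delta P_V-P_U\Delta P_V$, so

$$\|F\|_\infty\le2\sqrt\eta\,(\ell+2\tau\sqrt\eta)+2\tau\eta .\qquad\square$$

The next theorem follows the entrywise contraction scheme of [9]. As in [2], the shrinkage parameter is kept above the current entrywise error.

**THEOREM 4.2.** *Let $0<\rho\le1$ and $\beta\le\rho/26$. Suppose that, for some $j\ge1$,*

$$\|Z^{j-1}-Z^*\|_\infty\le\mu_j\le\frac{\sigma}{8s},\qquad\text{and}\qquad \rho\mu_k\le\mu_{k+1}\le\mu_k\quad\text{for all }k\ge j .$$

*Then $\|Z^k-Z^*\|_\infty\le26\beta\mu_k$ for all $k\ge j$.*

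*In particular, if $\beta\le1/65$ and $\gamma\le1/8$, the schedule $\mu_k=0.4^{k-1}a$ gives $\|Z^k-Z^*\|_\infty\le0.4^ka$. Both conditions hold when $\beta\kappa\le1/65$.*

*Proof.* Assume $\|Z^{k-1}-Z^*\|_\infty\le\mu_k$. By Lemma 2.1, $M^k=Z^*+E$, where $E$ is $s$-sparse and $\|E\|_\infty\le2\mu_k$. Apply Lemma 4.1 with $\tau=2s\mu_k\le\sigma/4$.

Let $g$ be the largest row norm of $X$ and $Y$. Each row and column of $E$ has absolute sum at most $\tau$, so we may take $\ell=\tau g$. The identity $X=P_UX+A\Sigma^{-1}$ and its analogue for $Y$ give

$$g\le\sqrt\eta+\frac{\tau(g+\sqrt\eta)}{\sigma-\tau}\le\sqrt\eta+\frac{g+\sqrt\eta}{3}.$$

Thus $g\le2\sqrt\eta$. It follows that $\|F\|_\infty\le10\tau\eta$ and $\|W\|_\infty\le9\tau^2\eta/(\sigma-\tau)\le3\tau\eta$. Therefore

$$\|Z^k-Z^*\|_\infty\le13\tau\eta=26\beta\mu_k\le\mu_{k+1},$$

and the induction continues. The last assertions follow by taking $j=1$ and $\rho=0.4$. □

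Near $\gamma=1/2$ this argument breaks down. The first perturbation can be larger than $\sigma_r(M^1)$, so $Z^1$ may contain large spurious components. We show that a suitable second step removes them.

The difficulty is that entrywise shrinkage can increase a spectral norm. We therefore choose $\mu_2$ at a scale where the spurious components have almost no mass. At that scale, shrinkage acts approximately as restriction to a submatrix, and restriction cannot increase the norm. Finding such a scale by pigeonholing is a familiar device from concentration-compactness [7].

**THEOREM 4.3.** *For every $r\ge1$ and $0<\varepsilon<1$ there is $c(\varepsilon,r)>0$ with the following property. For every rank-$r$ instance with*

$$\beta\le c(\varepsilon,r)\qquad\text{and}\qquad\gamma\le\frac{1-\varepsilon}{2},$$

*there is a nonincreasing schedule with $\mu_1=a$ such that $\|Z^k-Z^*\|_\infty\le0.4^{k-2}a$ for all $k\ge2$. The value $\mu_2$ depends on the instance and on the chosen $Z^1\in\mathcal T_r(M^1)$.*

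*Proof.* Define

$$L=\Big\lceil\frac{32r}{\varepsilon^2}\Big\rceil,\qquad t_l=\Big(\frac{\varepsilon}{20r}\Big)^{4^l}\quad(0\le l\le L),\qquad c(\varepsilon,r)=\frac{t_L^{14}}{r}.$$

Then $\beta\le1/65$, so by Theorem 4.2 we may assume $\gamma>1/8$. Rescale so that $\sigma=1$.

*Step 1: the first iterate.* With $\mu_1=a$, Lemma 2.1 gives $M^1=Z^*+E$, where $E$ is $s$-sparse and $\|E\|_\infty\le2a\le(1-\varepsilon)/s$. Apply Lemma 4.1 with $\tau=1-\varepsilon$ and $\ell=1/\sqrt s$. We obtain $Z^1-Z^*=F+W$, with

$$\|F\|_\infty\le\frac{8\sqrt\beta}{s},\qquad\|W\|\le1-\varepsilon,\qquad|W_{ij}|\le\frac{\|A_i\|\|B_j\|}{\varepsilon},\qquad\|A_i\|,\|B_j\|\le\frac2{\sqrt s}. \tag{4.1}$$

Also $\|A\|_{\mathrm F}^2\le r$ and $\|B\|_{\mathrm F}^2\le r$, because these matrices have $r$ columns and norm at most one.

*Step 2: the choice of $\mu_2$.* The $L$ intervals $(t_l^4,t_l]$, $0\le l<L$, are disjoint. Hence there is $t\in\{t_0,\dots,t_{L-1}\}$ such that

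$$\sum_{i:\ t^4<\sqrt s\|A_i\|\le t}\|A_i\|^2+\sum_{j:\ t^4<\sqrt s\|B_j\|\le t}\|B_j\|^2\le\frac{2r}{L}\le\frac{\varepsilon^2}{16}. \tag{4.2}$$

Call a row index $i$ *heavy* if $\sqrt s\|A_i\|>t$, *light* if $\sqrt s\|A_i\|\le t^4$, and *medium* otherwise. Classify the column indices in the same way using $B$. At most $rs/t^2$ rows are heavy, and at most $rs/t^8$ rows are not light. The same bounds hold for columns. Note that

$$t\le\frac{\varepsilon}{20r},\qquad r\beta\le t^{14}. \tag{4.3}$$

Set $\mu_2=\mu:=t^3/s$. Since $t^3\le1/8<\gamma$, we have $\mu\le a$. By Lemma 2.1,

$$M^2=Z^*+E',\qquad E'=K+H,\qquad K=\mathcal S_\mu(F+W).$$

Here $\|H\|\le2t^3$, and the rows and columns of $H$ have norm at most $2t^3/\sqrt s$.

By (4.1) and (4.3), $\|F\|_\infty\le\mu/2$. Hence $|K_{ij}|\le|W_{ij}|$ for all $i,j$, and the rows and columns of $K$ have norm at most $2/\sqrt s$ by Lemma 4.1(ii). If $i$ or $j$ is light, then $|W_{ij}|\le2t^4/(\varepsilon s)\le\mu/2$, so $K_{ij}=0$.

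Let $G$ agree with $W$ where both indices are heavy, and vanish elsewhere. Then $\|G\|\le1-\varepsilon$. Where both indices are heavy we have $|K_{ij}-W_{ij}|\le2\mu$. This part of $K-G$ thus has Frobenius norm at most $2\mu\,rs/t^2=2rt\le\varepsilon/10$.

Every other nonzero entry of $K-G$ lies in a medium row or a medium column. By Lemma 4.1(ii) and (4.2), these entries have Frobenius norm at most $\varepsilon/4$. Therefore

$$\|K\|\le1-\varepsilon+\frac{\varepsilon}{10}+\frac\varepsilon4,\qquad\|E'\|\le\|K\|+2t^3\le1-\frac\varepsilon2. \tag{4.4}$$

*Step 3: the second iterate.* Let $\tilde V$ be $V$ with its light rows replaced by zero. Then $KV=K\tilde V$, and $\|\tilde V\|^2\le rs\eta/t^8\le t^6$ by (4.3). The same argument applies to $U$. Consequently,

$$\|K_iV\|\le t^3\|K_i\|,\qquad\|E'V\|\le3t^3,\qquad\|E'^\top U\|\le3t^3 .$$

Write $Z^2=X'\Sigma'Y'^\top$, and let $A',B',W',F'$ be given by Lemma 4.1 for $M^2$. We have

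$$\sigma_r(M^2)\ge\sigma_r(M^2V)\ge1-3t^3\ge1-\varepsilon/4 .$$

We now argue as in Wedin's theorem [12]. Put $\xi=\max\{\|P_U^\perp X'\|,\|P_V^\perp Y'\|\}$. Splitting $Y'=P_VY'+P_V^\perp Y'$ and using (4.4), we get

$$\|A'\|\le\|E'Y'\|\le3t^3+(1-\varepsilon/2)\,\xi ,$$

and the same bound holds for $B'$. Lemma 4.1(i) then gives $(1-\varepsilon/4)\xi\le3t^3+(1-\varepsilon/2)\xi$. Thus $\xi\le12t^3/\varepsilon$.

The same splitting, applied to one row, yields

$$\|E'_iY'\|\le\|K_i\|(t^3+\xi)+\|H_i\|\le\frac{28t^3}{\varepsilon\sqrt s}.$$

The rows of $E'^\top X'$ obey the same bound. So Lemma 4.1 applies with $\ell=28t^3/(\varepsilon\sqrt s)$, and the rows of $A'$ and $B'$ have norm at most $29t^3/(\varepsilon\sqrt s)$. Using (4.3) and $\Sigma'\succeq\frac34I$, we find

$$s\|W'\|_\infty\le\frac43\cdot\frac{29^2t^6}{\varepsilon^2}\le\frac{t^3}2,\qquad s\|F'\|_\infty\le\frac{56t^3\sqrt\beta}{\varepsilon}+6\beta\le\frac{t^3}2 .$$

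Hence $\|Z^2-Z^*\|_\infty\le\mu$.

*Step 4: the remaining iterates.* Since $\mu\le1/(8s)$, Theorem 4.2 applies with $j=3$, $\rho=0.4$ and $\mu_k=0.4^{k-3}\mu$ for $k\ge3$. It gives $\|Z^k-Z^*\|_\infty\le0.4^{k-2}\mu\le0.4^{k-2}a$. □

Letting $\vartheta\to0$ in Theorem 3.2 shows that, for each $r\ge2$, the constant $1/2$ in Theorem 4.3 cannot be increased, however small $c(\varepsilon,r)$ is taken.

## 5. Constant parameters

We now take $\mu_k\equiv\mu$, the setting of the theory in [10]. If $p=r$, $\beta\le1/26$ and $\gamma\le1/8$, then Theorem 4.2 with $\mu=a$ and $\rho=1$ bounds the entrywise error by $26\beta a$ from the first iterate on. One might hope to reduce the error at will by taking $\mu$ small. The next theorem rules this out.

**THEOREM 5.1.** *Let $q$ be even, $n=2q$, $1\le s\le q/2$ and $\alpha=s/n$. There is an $n\times n$ instance with $r=2$, $\kappa=5$, $\nu=9/5$, $a=5$ and $s$-sparse $S^*$ such that, for $p=2$ and every constant $\mu>0$,*

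$$\limsup_{k\to\infty}\|Z^k-Z^*\|_\infty\ge\alpha/25 .$$

*Proof.* Use the notation of Section 3 with $|I|=|Q|=q$, and put $Z^*=[1,2,4]+ww^\top$. Its nonzero singular values are $5q$ and $q$, and $\eta=9/(5q)$.

Choose $\Omega\subset\{(i,j):w_iw_j=1\}$ with exactly $s$ elements in each row and column indexed by $Q$. Let $S^*$ be the indicator matrix of $\Omega$. Note that $|\Omega|=sq$ and that $Z^*=5$ on $\Omega$.

Suppose first that $\mu\le1/8$. We claim that

$$Z^k=[\min(k\mu,1),\ \min(k\mu,2),\ x_k],$$

where $x_k=k\mu$ if $k\mu\le3$, and $x_k\in[3,3+\mu]$ otherwise. Assume this for $k-1$. Residuals at entries with $w_iw_j=1$ are clipped to $\mu$ whether or not they are corrupted, so Lemma 3.1 applies as if $S^*=0$.

If $k\mu\le3$, then $y=0$ and the claim follows. Otherwise $x_k-y=3$ and $x_k+y=x_{k-1}+\mu$. Hence $x_k\in[3,3+\mu]$ and $y\le1/8$. The two nonzero eigenvalues of $[1,2,x_k]$ have a product of modulus at least $7q^2/8$, and each has modulus at most $5q$. Both moduli are thus at least $7q/40>yq$, so $y\,ww^\top$ is discarded. This proves the claim, and the entrywise error always exceeds $1$.

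Now let $\mu>1/8$, and put $\delta=\alpha/25=s/(50q)\le1/100$. Suppose that $Z^{k-1}$ and $Z^k$ are both within $\delta$ of $Z^*$ entrywise. By (2.1), the matrix $R=M^k-Z^k$ satisfies $|R_{ij}|\le\delta$ off $\Omega$, and $R_{ij}\ge1/8-2\delta$ on $\Omega$. A truncated SVD is orthogonal to its residual, so

$$0=\langle R,Z^k\rangle\ge sq\,(1/8-2\delta)(5-\delta)-6\delta n^2\ge(0.52-0.48)\,sq>0 .$$

This contradiction shows that the error exceeds $\delta$ for infinitely many $k$. □

On this instance $\beta=18\alpha/5$ and $\gamma=10\alpha$. For $\alpha\le1/234$, Theorem 4.2 shows that the first iterate with $\mu=5$ already has error at most $468\alpha$, and that continuation recovers $Z^*$ exactly. Continuation is therefore necessary for exact recovery.

Our last example concerns local optimality. Theorem 3.5 of [10] states that, with exact subproblem solutions, every accumulation point is a local minimizer. Its proof treats certain quadratic terms as negligible beside a first-order term. That first-order term can itself be of second order along the rank constraint, and the statement fails even for generic data.

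**THEOREM 5.2.** *Let $p=1$ and $\mu>0$. Let $D\in\mathbb R^{2\times2}$ lie in the open set*

$$D_{11},D_{22}>0,\qquad D_{12},D_{21}>\bar z+\mu,\qquad\text{where }\ \bar z=\max(D_{11},D_{22})+\mu .$$

*Then every truncation is unique, and $(S^k,Z^k)$ converges to a point $(\hat S,\hat Z)$ in which all entries of $\hat Z$ equal $\bar z$. This point is not a local minimizer of (1.1).*

*Proof.* We claim that $Z^k=xx^\top$ with $x\ge0$ and $\max_ix_i^2\le\bar z$. This holds for $k=0$. If it holds for $k$, both off-diagonal residuals are clipped to $\mu$. Hence $M^{k+1}$ is symmetric, although $D$ need not be. Its entries are positive, and its diagonal entries are at most $\max(D_{ii},x_i^2-\mu)\le\bar z-\mu$.

By Perron's theorem, the truncation is unique and equals $x'x'^\top$ with $x'>0$. Write $M^{k+1}=x'x'^\top+\lambda vv^\top$, where $v$ is a unit vector orthogonal to $x'$. Then $|\lambda|\le\|M^{k+1}-Z^k\|\le2\mu$. At the index $i$ where $x'_i$ is largest we have $v_i^2\le1/2$, so $x_i'^2\le(\bar z-\mu)+\mu=\bar z$. This proves the claim. We also have $\|Z^{k+1}\|=\|M^{k+1}\|\ge\mu$.

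By strong convexity, each $S$-step lowers $f$ by at least $\frac12\|S^{k+1}-S^k\|_{\mathrm F}^2$. No $Z$-step raises $f$. Hence $S^{k+1}-S^k\to0$. The matrix

$$M^k-Z^k=\mathcal C_\mu(D-Z^k)+S^{k+1}-S^k$$

annihilates the range of $Z^k$. Every accumulation point $xx^\top$ therefore satisfies $x\ge0$, $x\ne0$ and $Rx=0$, where $R=\mathcal C_\mu(D-xx^\top)$.

Since $R_{12}=R_{21}=\mu$ and $|R_{ii}|\le\mu$, this forces $x_1=x_2$ and $R_{11}=R_{22}=-\mu$. Thus $x_i^2\ge\bar z$, and equality holds by the claim. So the whole sequence converges as stated.

Finally, consider the feasible curve

$$Z(\theta)=\bar z\begin{pmatrix}1\\ e^{-\theta}\end{pmatrix}\begin{pmatrix}1& e^{\theta}\end{pmatrix},\qquad S(\theta)=\hat S+\hat Z-Z(\theta).$$

The off-diagonal entries of $\hat S$ are positive. Hence, for small $\theta\ne0$,

$$f(S(\theta),Z(\theta))=f(\hat S,\hat Z)-2\mu\bar z(\cosh\theta-1)<f(\hat S,\hat Z).$$

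The curve is given in factored form, so it also shows that the limit is not a local minimizer of the factored model in [10]. □

**REMARK 5.3.** Let the four entries of $D$ be independent, with a common continuous symmetric distribution. Algorithm 1 commutes with sign changes of rows and columns, and with exchanging the columns. With probability $1/2$ the product of the entries is positive. Independently, with probability $1/3$ the two smallest moduli lie on the diagonal or on the antidiagonal. So the probability of converging to a point that is not a local minimizer is at least $1/6-o(1)$ as $\mu\to0$.

## 6. Conclusions

We have identified the following limits of the alternating minimization method of [10].

- For rank at least two and small $\alpha\nu r$, its recovery threshold under the best schedule is $s\|Z^*\|_\infty=\sigma_r(Z^*)/2$. In the customary parameters, the tolerable outlier fraction has order $1/(\nu r\kappa)$.
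- With a constant parameter, its worst-case limiting error has the same order in $\alpha$ as the error of a single well-tuned step.
- Convergence to a local minimizer cannot be guaranteed, even for almost every data matrix.

The instances in Theorems 3.2 and 5.1 are structured, and we have not proved that they remain hard under dense perturbations. The constant $c(\varepsilon,r)$ in Theorem 4.3 is extremely small, and we do not know whether it can be made independent of $r$. Our lower bound does not cover the gradient-type and accelerated methods of [1, 2, 11, 13].
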